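# The Delay as the Sensor: Outflow Feedback Design for Analytic Nonlinear Systems with State-dependent Input Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Shang and Diagne stabilize a nonlinear ODE fed through a transport PDE whose speed depends on a moving-window integral of the ODE state. Their controller needs the ODE history and the whole PDE profile. We determine when it suffices to measure the outflow of the PDE, which is the *input* of the plant. The plant is assumed analytic, forward complete and globally stabilizable, with controllable linearization. The speed law is analytic and lies between two positive constants, and the source terms are $C^1$ and globally Lipschitz in the state. We give necessary and sufficient conditions for global stabilization in the supremum norm by causal outflow feedback, with and without an arbitrarily small probing transient at the set point. We then show that no observability hypothesis is needed for almost every speed law, in an explicit probabilistic sense. If the linearized plant has no eigenvalue $2\pi ik/\tau$, $k\ne0$, where $\tau$ is the window length, then outflow feedback with small probing brings every state to the set point in finite time. With a constant speed, no unstable plant can be stabilized in this way. The controllers are hybrid and use the exact model and exact measurements. A version with finitely many probing steps per cycle gives semiglobal practical stability under small measurement noise.

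## 1. Introduction

### 1.1 State of the art of predictor and output feedback design

Predictor feedback compensates an input delay by applying a delay-free control law to the future state [2]. It has been extended to state-dependent delays [3] and to transport actuators with state-dependent speed [4]. Li, Shang and Diagne [1] treat a speed that depends on a window integral of the state, together with recycling, friction and flux actuation. They name the outflow as the boundary measurement of their system, but their control law is a full-state feedback.

Output feedback is available for nonlinear hyperbolic PDE-ODE systems in which a returning wave carries an output of the ODE to the sensor [5]. Outflux feedback is also known for a conservation law with nonlocal speed and no ODE [6]. In [1] no wave returns from the plant, and the plant affects the outflow only through the transport speed. The closest work on this mechanism is that of Ivanov and Verriest [7], who reconstruct the state of a linear system from a measured state-dependent delay.

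Several ideas used below come from finite-dimensional control:

- probing, identifying and then steering [8–10];
- the necessity of detectability at the target [8, 11];
- universal inputs for analytic systems [12, 13];
- generic observability through transversality [14, 15].

These results concern an output that is a function of the current finite-dimensional state. Here even the speed is not measured. The outflow mixes the speeds at entry and exit with nonlinear sources and an unknown initial profile. Moreover, a probing signal reaches the plant only after an unknown change of time.

### 1.2 Contributions

Assumptions 1–4 below are in force throughout.

**(1) Exact conditions for stabilization without a plant sensor.** Theorem 1 characterizes global stabilizability over all causal outflow feedbacks. When small probing is allowed, the condition involves only the delay-free plant, the speed law and the window. The main step is Lemma 5: the transit times of one explicit probe determine the speed from a fixed time onward, under every later input.

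**(2) Almost every speed law is a sufficient sensor.** Theorem 2 shows that, under a nonresonance condition on the window, small probing gives global finite-time convergence for almost every speed law. Under further conditions on the load, the sources and the periodic motions of the plant, no probing is needed at the set point. State-dependent speed and source terms, the two difficulties in [1], thus become the means of observation.

**(3) Measurement noise.** Theorem 3 gives a semiglobal practical version that tolerates small noise.

To our knowledge, stabilization of a nonlinear plant from the outflow of its transport actuator alone has not been established before. Compared with [1], we add analyticity and controllability of the linearization. We allow nonlinear friction and need no input-to-state stability. We impose no sign constraints on the input or the state.

Section 2 presents the design. Section 3 treats generic speed laws, Section 4 noise, and Section 5 a conveyor. Section 6 concludes, and the appendices prove the lemmas.

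## 2. Mixed PDE-ODE under outflow measurement

### 2.1 Problem statement and main result

Consider

$$\dot X(t)=f(X(t),q(t)),\qquad \ell(t)=\lambda\Big(\int_{t-\tau}^tX(s)\,ds\Big),\tag{1}$$

$$\partial_tu(x,t)=\ell(t)\,\partial_xu(x,t)+G(x,u(x,t),u(0,t)),\tag{2}$$

$$U(t)=\ell(t)u(D,t),\qquad q(t)=\ell(t)u(0,t),\tag{3}$$

where $X\in\mathbb R^n$, $x\in[0,D]$ and $\tau>0$. The inflow $U$ is the control, and the outflow $q$ is the only measurement. The model of [1] has $G=c(x)u(x,t)+g(x,u(0,t))$.

**Assumption 1.** The map $f:\mathbb R^n\times\mathbb R\to\mathbb R^n$ is real analytic, $f(0,q^*)=0$ for a given $q^*$, and $\dot X=f(X,q)$ is forward complete.

**Assumption 2.** Some locally Lipschitz feedback $q=\kappa(X)$ with $\kappa(0)=q^*$ makes the origin globally asymptotically stable. The pair $A=\partial_Xf(0,q^*)$, $B=\partial_qf(0,q^*)$ is controllable.

**Assumption 3.** The function $\lambda$ is real analytic on $\mathbb R^n$, and $0<\underline\lambda\le\lambda\le\overline\lambda$.

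**Assumption 4.** The function $G$ is $C^1$ on $[0,D]\times\mathbb R^2$, and its derivatives in the last two arguments are bounded by $L$.

The set point is $(X,u,U)=(0,u^*,U^*)$, where

$$\lambda(0)\,{u^*}'+G(x,u^*,u^*(0))=0,\qquad \lambda(0)u^*(0)=q^*,\qquad U^*=\lambda(0)u^*(D).$$

The state $Y(t)$ consists of the continuous history of $X$ on $[t-\tau,t]$ and the bounded Borel profile $u(\cdot,t)$ on $[0,D)$. Its distance from the set point is

$$\|Y(t)\|=\sup_{s\in[t-\tau,t]}|X(s)|+\sup_{x\in[0,D)}|u(x,t)-u^*(x)|.$$

Inputs are locally bounded Borel functions. Solutions are locally bounded and are defined along characteristics. Put $\xi(t)=\int_0^t\ell$. For each label $\eta\ge0$, the function $v(t)=u(\eta-\xi(t),t)$ satisfies, in integral form,

$$\dot v=G(\eta-\xi(t),v,y(t)),\qquad y(t)=u(0,t)=q(t)/\ell(t).\tag{4}$$

If $\eta<D$, it starts from $u(\eta,0)$. Otherwise it starts from $U(s)/\ell(s)$ at the time $s$ with $\xi(s)=\eta-D$. Material entering at time $s$ leaves at time $\sigma(s)$, where

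$$\int_s^{\sigma(s)}\ell(t)\,dt=D,\qquad \sigma'(s)=\frac{\ell(s)}{\ell(\sigma(s))}.\tag{5}$$

The transit time $\sigma(s)-s$ lies between $\underline T=D/\overline\lambda$ and $\overline T=D/\underline\lambda$.

An *outflow feedback* is any map $q\mapsto U$ such that $U|_{[0,t]}$ depends only on $q|_{[0,t]}$. We seek $\beta\in\mathcal{KL}$ such that all closed-loop solutions satisfy

$$\|Y(t)\|\le\beta(\|Y(0)\|+\delta,\,t),\qquad t\ge0.\tag{6}$$

The system is *stabilizable from the outflow* if some outflow feedback achieves (6) with $\delta=0$. It is *stabilizable with small probing* if there is one $\beta$ such that, for every $\delta>0$, some outflow feedback achieves (6). In both cases every solution converges to the set point.

Let $\varphi(t;p,q)$ be the solution of $\dot X=f(X,q)$ with $X(0)=p$, and put

$$W(t;p,q)=\int_{t-\tau}^t\varphi(s;p,q)\,ds,\qquad t\ge\tau.$$

We call $\varphi(\cdot;p,q^*)$ a *free motion*. The set of *hidden states* is

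$$\mathcal H=\{p:\ \lambda(W(t;p,q))=\lambda(W(t;0,q))\text{ for all inputs }q\text{ and all }t\ge\tau\}.$$

A solution is *silent* on an interval if $U=U^*$ and $q=q^*$ there. Consider two conditions.

**(H)** There is $\beta_H\in\mathcal{KL}$ with $|\varphi(t;p,q^*)|\le\beta_H(|p|,t)$ for all $p\in\mathcal H$ and $t\ge0$.

**(S)** There is $\beta_S\in\mathcal{KL}$ with $\|Y(t)\|\le\beta_S(\|Y(0)\|,t)$ whenever $t\ge0$ and the solution is silent on $[0,t)$.

To define the controller, fix an integer $m$ with $m\underline T>\tau$ and set

$$t_*=2\tau+\overline T,\qquad T_p=3\tau+(m+1)\overline T,\qquad T_1=T_p+\overline T,\qquad K=(\overline\lambda/\underline\lambda)e^{L\overline T}.$$

Choose distinct points $s_1,s_2,\ldots$ in $(\tau,T_p)$ such that

$$\text{each open subinterval of }(\tau,T_p)\text{ contains }s_N,\ldots,s_{4N}\text{ for infinitely many }N.\tag{7}$$

For example, take $s_k$ within $1/k$ of $\tau+(T_p-\tau)\operatorname{frac}(\ln\ln(k+2))$. The probe is the staircase

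$$d(t)=\sum_{k:\,s_k\le t}d_k,\qquad d_k=(2K)^{-k^2}.\tag{8}$$

For $\delta\ge0$, the feedback $\mathcal F_\delta$ has four stages.

1. *Listen.* Apply $U^*$ until a time $t_0$. If $\delta>0$, take $t_0=\overline T$ and $a=\delta$. If $\delta=0$, let $t_0$ be the first positive multiple of $\overline T$ for which $a=\sup_{[0,t_0)}|q-q^*|$ is positive. If there is none, keep $U=U^*$. In stages 2–4, time is counted from $t_0$.

2. *Probe.* Apply $U=U^*+a\,d$ on $[0,T_1)$. Let $t_k$ be the time at which $q$ has a jump of size in $[ad_k/K,\,Kad_k]$.

3. *Estimate.* Let $\hat p\in\mathbb R^n$ be a solution of least norm, with ties broken lexicographically, of
$$\int_{s_k}^{t_k}\lambda(W(t;\hat p,q))\,dt=D,\qquad k\ge1.\tag{9}$$
Let $\hat Y$ consist of the history of $\varphi(\cdot;\hat p,q)$ at $T_1$ and the profile at $T_1$ computed from (4) with the speed $\lambda(W(\cdot;\hat p,q))$. This profile uses only data on $[T_p,T_1)$.

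4. *Steer.* From time $T_1$ on, apply the input that Lemma 2 assigns to $\hat Y$.

On records for which these rules are undefined, apply $U^*$. By Lemma 3, such records do not occur in closed loop.

**Theorem 1.** *Let Assumptions 1–4 hold.*

*(a) The system is stabilizable with small probing if and only if (H) holds. In that case the feedbacks $\mathcal F_\delta$, $\delta>0$, achieve (6). If $\mathcal H=\{0\}$, they bring every solution to the set point in finite time.*

*(b) The system is stabilizable from the outflow if and only if (S) holds. In that case $\mathcal F_0$ achieves (6).*

### 2.2 Outflow feedback design methodology

The proof rests on five lemmas. Below, $\gamma$ denotes a $\mathcal K_\infty$ function and $\Theta$ a nondecreasing function. Both depend only on the system and may change from line to line.

**Lemma 1 (Well-posedness).** *Every initial state and input give a unique solution on $[0,\infty)$. The state $Y(t)$ and the outflow on $[0,\sigma(t))$ depend on $U$ only through $U|_{[0,t)}$. Moreover:*

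*(i) There is $C(T,r)$, nondecreasing in both arguments, such that on $[0,T]$*

$$\|Y(0)\|+\sup|U-U^*|\le r\ \Rightarrow\ \|Y(t)\|+|q(t)-q^*|\le C(T,r)\,r,$$

$$|p|+\sup|q-q^*|\le r\ \Rightarrow\ |\varphi(t;p,q)|\le C(T,r)\,r.$$

*(ii) Let $Y_j(0)\to Y(0)$ uniformly, and let $U_j\to U$ in $L^1(0,T)$ with a uniform bound. Then $q_j\to q$ in $L^1(0,T)$. If also $U_j=U=U^*$ on $[T'-\overline T,T]$, where $T'\ge\overline T$, then $Y_j(t)\to Y(t)$ in the supremum norm, uniformly for $t\in[T',T]$.*

In particular, every outflow feedback gives a unique closed-loop solution, constructed in steps of length $\underline T$.

**Lemma 2 (Predictor steering).** *To each state $Y$ one can assign an input with $|U-U^*|\le\gamma(\|Y\|)$ that brings $Y$ to the set point in time at most $\Theta(\|Y\|)$ and equals $U^*$ afterwards.*

**Lemma 3 (Transit times).** *In stage 2, the outflow is right-continuous with left limits on $[0,T_1)$. It jumps exactly at the times $\sigma(s_k)$, and the jump at $\sigma(s_k)$ lies in $[ad_k/K,\,Kad_k]$. These intervals are disjoint. Hence $t_k=\sigma(s_k)$, and the true state $X(0)$ solves (9).*

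**Lemma 4 (Dense jumps are universal).** *Let $\zeta'=F(\zeta,w)$ be an analytic, forward complete system whose state and input range over Euclidean spaces. Let $w$ be right-continuous with left limits on $[0,b)$. Suppose that, for each component $i$ and each $\varepsilon>0$, every open subinterval contains a point at which the jumps satisfy*

$$\Delta w_i\ne0,\qquad|\Delta w_j|\le\varepsilon|\Delta w_i|\quad(j\ne i).\tag{10}$$

*If an analytic function $H$ vanishes on $[0,b)$ along the trajectory driven by $w$, then $H$ vanishes along every trajectory starting at $\zeta(0)$.*

**Lemma 5 (Transit times determine the speed).** *Let $\hat p$ solve (9), and let $\tilde q$ be any plant input that agrees with $q$ on $[0,T_1)$. Then*

$$\lambda(W(t;\hat p,\tilde q))=\lambda(W(t;X(0),\tilde q))\qquad\text{for all }t\ge t_*.\tag{11}$$

Lemma 2 is the predictor construction of [1], with a finite-time nominal control and with characteristics integrated backward as in [5]. Lemma 4 gives explicit universal inputs in the sense of [12, 13]. It resembles the use of roughness in [16]. Its advantage here is that jumps survive the unknown change of time in the actuator.

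**Proof of Theorem 1.** *Effect of one cycle.* Count time from $t_0$. The solutions of (9) form a closed set containing $X(0)$, so $\hat p$ exists and $|\hat p|\le|X(0)|$. By Lemma 5 the estimated speed is exact on $[T_p,T_1]$. The estimated profile therefore equals $u(\cdot,T_1)$.

Run the model from $\hat Y$ with the steering input. Let $\hat u$ be its profile, and let $\tilde q$ be the recorded outflow followed by the model's outflow. By (11), the pair $(\varphi(\cdot;X(0),\tilde q),\hat u)$ solves (1)–(3) from the true state $Y(T_1)$ with the same input. By uniqueness, it is the true solution.

Let $t_f$ be the time at which the model reaches the set point. Then

$$u=u^*,\quad q=q^*,\quad U=U^*\quad\text{for }t\ge t_f,\qquad X(t_f)\in\mathcal H.\tag{12}$$

The last assertion follows from (11), applied to all continuations of $\tilde q$ after $t_f$.

Return to the original clock, and put $t_-=t_0-\overline T$ and $r=\|Y(t_-)\|+a$. Lemma 1(i) and $|\hat p|\le|X(t_0)|$ give $\|\hat Y\|\le\gamma(r)$. Lemmas 2 and 1(i) then give

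$$t_f-t_-\le\Theta(r),\qquad\|Y(t)\|+|U(t)-U^*|\le\gamma(r)\quad\text{on }[t_-,t_f].\tag{13}$$

*Sufficiency in (a).* Here $t_-=0$ and $r=\|Y(0)\|+\delta$. For $t\ge t_f$ we have $u=u^*$ and $|X(t)|\le\beta_H(\gamma(r),t-t_f)$. Together with (13), this gives (6) with $\beta$ independent of $\delta$. If $\mathcal H=\{0\}$, then $\|Y(t)\|=0$ for $t\ge t_f+\tau$.

*Sufficiency in (b).* Condition (S) gives the estimate up to $t_-$, and for all time if no probe starts. Otherwise Lemma 1(i) gives $a\le\gamma(\|Y(t_-)\|)$, so

$$r\le\gamma\big(\beta_S(\|Y(0)\|,t_-)\big).$$

The solution is silent again after $t_f$. Thus

$$\|Y(t)\|\le\beta_S\big(\gamma(r),\max\{t-t_f,0\}\big),\qquad t\ge t_-.$$

This bounds $\|Y(t)\|$ by a $\mathcal K_\infty$ function of $\|Y(0)\|$. On bounded sets of initial states $t_f-t_-$ is bounded, so for large $t$ either $t_-$ or $t-t_f$ is large. Convergence is therefore uniform on bounded sets, and (6) follows.

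*Necessity in (a).* Let $p\in\mathcal H$. Take the initial history $h(s)=\varphi(\tau+s;p,q^*)$, $s\in[-\tau,0]$, and the profile $u^*$. Under every plant input, $h$ produces the same speed as the zero history. Hence the closed-loop signals $U,u,q$ are those of the solution that starts at the set point.

By (6) for that solution, $q\to q^*$ uniformly as $\delta\to0$. Passing to the limit in (6) for the solution with history $h$ gives

$$|\varphi(\tau+t;p,q^*)|\le\beta(\sup|h|,t).$$

Since $\sup|h|\le\gamma(|p|)$, condition (H) holds.

*Necessity in (b).* By (6), the solution starting at the set point stays there. The feedback therefore maps $q\equiv q^*$ to $U\equiv U^*$. By causality, any solution that is silent on $[0,t)$ coincides with a closed-loop solution up to time $t$. So (S) holds with $\beta_S=\beta$. ∎

## 3. Stabilization for generic speed laws

Let $\lambda_0$ satisfy Assumption 3. It may be constant. For $\varepsilon>0$ define

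$$\lambda_\theta(Z)=\lambda_0(Z)\exp\Big(\varepsilon\sum_{\alpha\ne0}\theta_\alpha\psi_\alpha(Z)\Big),\qquad\psi_\alpha(Z)=\frac{Z^\alpha}{\alpha!}e^{-|Z|^2},\tag{14}$$

where $\alpha$ runs over nonzero multi-indices and the $\theta_\alpha$ are independent and uniform on $[-1,1]$. Since $\sum|\psi_\alpha|\le e^{n/4}$, all $\lambda_\theta$ satisfy Assumption 3 with common bounds. They tend uniformly to $\lambda_0$ as $\varepsilon\to0$. The set point does not depend on $\theta$, because $\lambda_\theta(0)=\lambda_0(0)$.

Let $\Lambda$ be the set of constant speeds $\ell>0$ at which (2)–(3) has a stationary profile with inflow $U^*$ and outflow $q^*$.

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold, and let $\lambda=\lambda_\theta$.*

*(a) Suppose that*

$$A\text{ has no eigenvalue }2\pi ik/\tau\text{ with }k\in\mathbb Z\setminus\{0\}.\tag{15}$$

*Then $\mathcal H=\{0\}$ for almost every $\theta$. For these $\theta$, the system is stabilizable with small probing, and every solution under $\mathcal F_\delta$, $\delta>0$, reaches the set point in finite time.*

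*(b) Suppose that $q^*\ne0$ and that $\Lambda$ has measure zero. Suppose also that the points $p\ne0$ for which $W(\cdot;p,q^*)$ is periodic or constant lie on countably many orbits, and that $W(\cdot;p,q^*)\not\equiv0$ for each of them. Then, for almost every $\theta$, the system is stabilizable from the outflow.*

**Remark 1.** For $G=c(x)u(x,t)+g(x)u(0,t)$, put $c_1(x)=\int_0^xc$. The stationary ratio of inflow to outflow is

$$e^{-c_1(D)/\ell}\Big(1-\frac1\ell\int_0^Dg(x)e^{c_1(x)/\ell}\,dx\Big).$$

This is an entire function of $1/\ell$, with derivative $-\int_0^D(c+g)$ at zero. So $\Lambda$ is countable if $q^*\ne0$ and $\int_0^D(c+g)\ne0$. The hypothesis on orbits holds, for example, if there are countably many equilibria and every free motion converges.

**Remark 2 (Obstructions).** Theorem 1 gives four negative results.

- If $\lambda$ is constant, then $\mathcal H=\mathbb R^n$. Stabilization requires the plant to be globally asymptotically stable under the constant input $q^*$.
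- If the plant is linear and (15) fails, the real part of a corresponding eigenvector is hidden and its free motion does not decay. Then (H) fails for every speed law.
- If $q^*=0$ and $G(x,0,0)=0$, every free motion with an empty line is silent. An unstable plant then cannot be stabilized with $\delta=0$.
- If $G=0$ and $f(p,q^*)=0$ for some $p\ne0$, then $X\equiv p$, $u\equiv q^*/\lambda(\tau p)$ is silent. So (S) fails for every speed law.

**Lemma 6 (The window loses no state).** *Under (15), if $W(t;p,q)=W(t;0,q)$ for all inputs $q$ and all $t\ge\tau$, then $p=0$.*

**Lemma 7 (Transversality).** *Let $E_j(p,\theta)$, $p\in\mathbb R^n$, be countably many real functions. Suppose that they and their first partial derivatives are continuous for the product topology, and that*

$$\partial E_j/\partial\theta_\alpha=\varepsilon\int\psi_\alpha\,d\mu_j$$

*for compactly supported finite signed measures $\mu_j=\mu_j(p,\theta)$. Then, for almost every $\theta$, there are no $p$ and $j_0,\ldots,j_n$ such that, for every $i$:*

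- *$E_{j_i}(p,\theta)=0$;*
- *$\mu_{j_i}$ has an atom at a nonzero point where $\mu_{j_0},\ldots,\mu_{j_{i-1}}$ have none.*

**Proof of Theorem 2.** (a) For rational $t>\tau$ and $v\in\mathbb R^N$, let $q_v$ take the values $v_1,\ldots,v_N$ on $N$ equal subintervals of $[0,t]$. Consider the countable family, with $v$ rational,

$$E(p,\theta)=\ln\lambda_\theta(W(t;p,q_v))-\ln\lambda_\theta(W(t;0,q_v)).$$

The associated measure is the difference of the unit masses at $W(t;p,q_v)$ and $W(t;0,q_v)$.

Let $p\ne0$. By Lemma 6 and approximation of inputs, there are a rational $t$ and arbitrarily large $N$ for which the analytic maps $v\mapsto W(t;p,q_v)$ and $v\mapsto W(t;0,q_v)$ differ. The second map is nonconstant for large $N$. Indeed, its derivative in $v_N$ at $(q^*,\ldots,q^*)$ is $\frac12(t/N)^2(B+O(1/N))$, and $B\ne0$.

Consequently, for each finite set $P$, the $v$ with

$$W(t;0,q_v)\notin P\cup\{W(t;p,q_v)\}$$

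form an open dense set. We can therefore choose successively $n+1$ members of the family that satisfy the atom condition of Lemma 7. If $p$ were hidden, they would all vanish. For almost every $\theta$, Lemma 7 excludes this for all $p\ne0$ at once.

(b) Put $T_0=2\tau+\overline T$. It suffices to prove that, for almost every $\theta$, a solution silent on $[0,T_0)$ has $X(0)=0$. Indeed, silence on $[0,t)$ with $t\ge T_0$ then gives $X=0$ on $[0,t]$, and (4) gives $u(\cdot,t)=u^*$. Lemma 1(i) covers $t<T_0$, so (S) follows.

Write $W(t)=W(t;p,q^*)$ and $\ell=\lambda_\theta(W)$. For $s\in(\tau,2\tau)$, solve

$$\frac{dt}{dx}=-\frac1{\ell(t)},\qquad\frac{dv}{dx}=-\frac{G(x,v,q^*/\ell(t))}{\ell(t)},\qquad t(D)=s,\quad v(D)=\frac{U^*}{\ell(s)}.$$

Then $t(0)=\sigma(s)$. Put $E_s(p,\theta)=\ell(\sigma(s))v(0)-q^*$. A solution silent on $[0,T_0)$ with $X(0)=p$ has $E_s=0$ for all these $s$.

We have $\partial\ell(t)/\partial\theta_\alpha=\varepsilon\ell(t)\psi_\alpha(W(t))$. At a zero of $E_s$, the variational equations therefore give

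$$\frac1\varepsilon\frac{\partial E_s}{\partial\theta_\alpha}=q^*\psi_\alpha(W(\sigma(s)))+b_s\psi_\alpha(W(s))+\int_s^{\sigma(s)}k_s(t)\psi_\alpha(W(t))\,dt.\tag{16}$$

The number $b_s$ and the bounded function $k_s$ do not depend on $\alpha$. Suppose that $p\ne0$ and that all $E_s$ vanish. There are two cases.

*Case 1: $W(\sigma(s))\ne W(s)$ for some $s$.* The inequality holds on an open interval. The function $W$ is analytic and nonconstant, so it takes each value finitely often on a compact interval. Hence the integral in (16) contributes no atom, and the measure in (16) has an atom of mass $q^*\ne0$ at $W(\sigma(s))$. This point takes infinitely many values as $s$ runs over the rationals in the interval. Lemma 7 excludes this case for almost every $\theta$.

*Case 2: $W(\sigma(s))=W(s)$ on $(\tau,2\tau)$.* By (5), $\sigma(s)=s+T$ there, for a constant $T$. By analyticity, $W$ is $T$-periodic. Up to a time shift, $W$ is thus one of countably many nonzero functions that do not depend on $\theta$. Fix one of them. Choose $i$ with $W_i\not\equiv0$, and let $\alpha$ be the multi-index of $Z_i^2$.

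If $W$ is nonconstant, the integral of $\lambda_\theta(W)$ over a least period equals $D/k$ for a positive integer $k$. This integral is strictly increasing in $\theta_\alpha$, so the event has probability zero. If $W\equiv z\ne0$, then $\lambda_\theta(z)\in\Lambda$. This event also has probability zero, since $\ln\lambda_\theta(z)$ is a nonconstant affine function of $\theta_\alpha$. ∎

## 4. Generalization to noisy measurements

The feedback $\mathcal F_\delta$ reads infinitely many jumps exactly. For practical stabilization from a bounded set, this is unnecessary.

**Theorem 3.** *Let Assumptions 1–4 and (H) hold. There is $\gamma\in\mathcal K_\infty$ such that, for all $R,\varepsilon>0$, there are $\nu,T>0$ and an outflow feedback with the following properties. Its probes have finitely many steps, and its steering inputs come from a finite list. If it receives $q+e$ with $\sup_t\int_t^{t+1}|e|\le\nu$, then $\|Y(0)\|\le R$ implies*

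$$\|Y(t)\|\le\gamma(R)\quad(t\ge0),\qquad\|Y(t)\|\le\varepsilon\quad(t\ge T).$$

**Proof.** For $r\ge r'>0$, we construct a cycle of fixed duration that tolerates small noise and takes the ball $\|Y\|\le r$ into the ball $\|Y\|\le r'$. Its excursions will be bounded by $\gamma(r)$, independently of $r'$. To obtain the theorem, choose $r'\le R$ with $\gamma(r')\le\varepsilon$, run the cycle $(R,r')$ once, and then repeat the cycle $(r',r')$.

First apply $U^*$ for time $\tau+\overline T$. By Lemma 1(i) and (4), the resulting histories and profiles are uniformly bounded and uniformly Lipschitz. They lie in a compact set $\mathcal C$ on which $\|Y\|+r\le r_1$, where $r_1$ is a $\mathcal K_\infty$ function of $r$. Restart the clock.

For $Y\in\mathcal C$, let $U_Y$ be the input generated by $\mathcal F_r$ without noise. Let $q_Y$ be the outflow on the probing interval $[\overline T,\overline T+T_1)$. The input $U_Y$ is independent of $Y$ until that interval ends, and is afterwards determined by $q_Y$. By (12)–(13), it equals $U^*$ from a time $\Theta(r)$ on. Put $T'=\Theta(r)+\overline T$, and choose $T''\ge T'$ with $\beta(r_1,T'')\le r'/2$. Let $U_Y^N$ be $U_Y$ with the sum (8) restricted to $k\le N$.

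We claim that each $Y'\in\mathcal C$ has numbers $\nu'>0$ and $N'$ with the following property. If $Y\in\mathcal C$, $\|q_Y-q_{Y'}\|_{L^1}\le3\nu'$ and $N\ge N'$, then the solution from $Y$ under $U_{Y'}^N$ satisfies

$$\|Y(t)\|\le\beta(r_1,t)+r'/2\qquad\text{on }[T',T''].\tag{17}$$

Otherwise there are counterexamples $Y_j\to Y$ with $N_j\to\infty$ and $q_{Y_j}\to q_{Y'}$ in $L^1$. Lemma 1(ii) and right continuity give $q_Y=q_{Y'}$, so $U_Y=U_{Y'}$. By Lemma 1(ii) again, the solutions converge uniformly on $[T',T'']$ to the closed-loop solution from $Y$. That solution obeys (6), which is a contradiction.

Cover the compact set $\{q_Y:Y\in\mathcal C\}\subset L^1$ by finitely many balls with centers $q_{Y_i}$ and the corresponding radii $\nu_i$. Put $\nu_0=\min\nu_i$. By compactness and Lemma 1(ii), there is $N\ge\max N_i$ for which truncation changes every record by at most $\nu_0/2$ in $L^1$. Take $\nu$ so small that noise changes the record by at most $\nu_0/2$.

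Apply the truncated probe. Select the first $i$ for which the measured record is within $2\nu_i$ of $q_{Y_i}$, and continue with $U_{Y_i}^N$ until $T''$. Such an $i$ exists, and it satisfies $\|q_Y-q_{Y_i}\|_{L^1}\le3\nu_i$. So (17) holds and $\|Y(T'')\|\le r'$. Lemma 1(i) before $T'$, and (17) afterwards, bound the excursion independently of $r'$. ∎

## 5. A buffer-driven conveyor without an inventory sensor

Consider an analytic counterpart of the production line in [1]:

$$\dot Q=q-\mu(Q),\qquad G=A_r(D-x)u(0,t)-C(x)u(x,t).$$

Here $A_r$ is the recycle rate and $C\in C^1([0,D])$ is the friction. The service rate $\mu$ is analytic and globally Lipschitz on $\mathbb R$. It may decrease under congestion, so the target $Q^*$ may be unstable and other equilibria may exist.

Put $X=Q-Q^*$ and suppose that $q^*=\mu(Q^*)>0$. Let $\lambda$ be strictly decreasing and satisfy Assumption 3. Then Assumptions 1–4 hold, with $\kappa(X)=\mu(Q^*+X)-X$.

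**Proposition 1.** *(a) For every recycle rate and friction profile, $\mathcal F_\delta$ with $\delta>0$ brings every state to the set point in finite time.*

*(b) If $A_r=0$ and $C$ is a positive constant, the system is stabilizable from the outflow.*

*(c) If $A_r=0$, $C=0$ and $\mu(Q)=\mu(Q^*)$ for some $Q\ne Q^*$, it is not stabilizable from the outflow.*

**Proof.** Scalar solutions preserve strict order, so $p\mapsto\lambda(W(t;p,q))$ is strictly decreasing. Hence $\mathcal H=\{0\}$, which proves (a). In this case a single equation in (9) already determines $\hat p$. Part (c) follows from Remark 2.

For (b), put $T(s)=\sigma(s)-s$ and $T^*=D/\lambda(0)$. Then $U^*=q^*e^{CT^*}$, and (4)–(5) give

$$\sigma'(s)\,q(\sigma(s))=e^{-CT(s)}U(s).$$

If a solution is silent on $[0,2\tau+\overline T)$, the transit time of the free motion from $p=X(0)$ therefore satisfies

$$T'=e^{-C(T-T^*)}-1\tag{18}$$

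on $(\tau,2\tau)$. By analyticity, (18) holds for all $s>\tau$, so $T(s)\to T^*$. The free motion is monotone and $\lambda$ is strictly monotone. Hence $\varphi(t;p,q^*)\to0$ monotonically.

The set of $p$ satisfying (18) is closed. Comparison with its extreme points in $[-r,r]$ shows that the convergence is uniform on bounded sets.

On a silent solution, $y=q^*/\ell$ and the entering density is $U^*/\ell$. Gronwall's inequality along (4) then bounds $\sup_x|u(x,t)-u^*(x)|$ by $\gamma(\sup_{[t-\tau-\overline T,t]}|X|)$ for $t\ge\tau+\overline T$. Together with Lemma 1(i) for short times, this proves (S). ∎

A lossless line returns its steady inflow at every speed. Friction makes the steady outflow depend on the transit time, and so reveals the inventory.

## 6. Conclusion

For analytic mixed PDE-ODE systems satisfying Assumptions 1–4, conditions (H) and (S) decide exactly when the actuator outflow suffices for global stabilization. Under (15), small probing suffices for almost every speed law in the family (14), however weakly the speed depends on the state. The noise margin in Theorem 3 comes from compactness and is not explicit. Quantitative margins, sign constraints and nonanalytic plants are not treated here.

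## Appendix A. Proofs of Lemmas 2–7

We use a standard consequence of the controllability of $(A,B)$ and the inverse function theorem. In any fixed positive time, every sufficiently small $p$ can be steered to $0$, and reached from $0$, by an input with $\sup|q-q^*|=O(|p|)$.

### A.1 Proof of Lemma 2

For the delay-free plant, follow $\kappa$ until the state is small, and then steer to $0$ in unit time. This takes any $p$ to $0$ in time at most $\Theta(|p|)$, with $|q-q^*|+|X|\le\gamma(|p|)$.

Given $Y$, the outflow on $[0,\sigma(0))$ and the predictor $p=X(\sigma(0))$ do not depend on $U$. Continue this outflow by the control just constructed, and then by $q^*$. This determines $X$, $\ell$, $\xi$, $\sigma$ and $y=q/\ell$ for all time.

For each $s\ge0$, solve (4) backward from $v(\sigma(s))=y(\sigma(s))$, and put $U(s)=\ell(s)v(s)$. By construction, these functions form the solution with input $U$.

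If $X=0$ and $q=q^*$ from time $t'\ge\sigma(0)$ on, then $\ell=\lambda(0)$ and $y=u^*(0)$ from time $t'+\tau$ on. From that time the backward solutions equal $u^*(\eta-\xi(t))$. Hence $u=u^*$ and $U=U^*$.

Finally, along characteristics,

$$\frac d{dt}(v-u^*)=G(x,v,y)-G(x,u^*,u^*(0))+(\ell-\lambda(0))\,{u^*}'.\tag{19}$$

Gronwall's inequality, applied backward over a time at most $\overline T$, gives the bound on $U-U^*$. ∎

### A.2 Proof of Lemma 3

Fix the true functions $\ell$ and $y$. Let $\Phi_s$ be the solution map of (4) from the entry time $s$ to the exit time $\sigma(s)$. Then

$$q(\sigma(s))=\Psi(s,U(s)),\qquad\Psi(s,z)=\ell(\sigma(s))\,\Phi_s\big(z/\ell(s)\big).$$

The function $\Psi$ is jointly continuous, because $y$ is locally bounded and enters only under an integral. Assumption 4 gives

$$K^{-1}\le\frac{\Psi(s,z)-\Psi(s,z')}{z-z'}\le K\qquad(z\ne z').$$

For $t\in[0,T_1)$ we have $\sigma^{-1}(t)\ge-\overline T$. On $[-\overline T,T_1)$ the input is right-continuous, and its only jumps are $ad_k$ at $s_k$. Also $\sigma(s_k)<T_1$. This proves the statements about $q$. The intervals are disjoint because $d_{k+1}/d_k=(2K)^{-2k-1}<K^{-2}$. ∎

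### A.3 Proof of Lemma 4

Let $\mathcal I$ be the set of analytic functions $E(\zeta,v)$ with $E(\zeta(\xi),w(\xi))=0$ on $[0,b)$. They also vanish at $(\zeta(\xi),w(\xi-))$ for $\xi>0$.

Fix $E\in\mathcal I$, $\xi\in[0,b)$ and $i$. Choose $\xi_k\downarrow\xi$, with $\xi_k>\xi$, satisfying (10) with $\varepsilon=1/k$. Both $w(\xi_k)$ and $w(\xi_k-)$ tend to $w(\xi)$. By the mean value theorem,

$$\nabla_vE(\zeta(\xi_k),v_k)\cdot\Delta w(\xi_k)=0$$

for some $v_k\to w(\xi)$. Dividing by $\Delta w_i(\xi_k)$ and passing to the limit shows that $\partial_{v_i}E\in\mathcal I$. All $v$-derivatives of $E$ therefore belong to $\mathcal I$. By analyticity, $E(\zeta(\xi),v)=0$ for every $v$.

Taking the right derivative of $H(\zeta(\xi))=0$ shows that $\nabla H\cdot F\in\mathcal I$. So the Lie derivative $L_vH=\nabla H\cdot F(\cdot,v)$ vanishes along $\zeta$ for every constant $v$. By induction, all $L_{v_1}\cdots L_{v_k}H$ vanish at $\zeta(0)$.

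For a piecewise constant input, the value of $H$ at the endpoint is analytic in the durations of the pieces. Its Taylor coefficients at zero are multiples of these Lie derivatives, so it vanishes. General inputs follow by bounded approximation in $L^1$. ∎

### A.4 Proof of Lemma 5

Write $X,Z$ for $\varphi,W$ with initial state $X(0)$ and input $\tilde q$. Write $\hat X,\hat Z$ for the same functions with initial state $\hat p$. Put

$$\chi=\ln\lambda(\hat Z)-\ln\lambda(Z).$$

*Step 1: $\chi$ repeats after one transit.* The $s_k$ are dense. So (9) and Lemma 3 give $\int_s^{\sigma(s)}\lambda(\hat Z)\,dt=D$ on $(\tau,T_p)$. Differentiating and comparing with (5) gives

$$\chi(\sigma(s))=\chi(s),\qquad s\in(\tau,T_p).\tag{20}$$

*Step 2: a finite-dimensional system.* Measure the distance travelled from time $t_*$, and define $t(\xi)$ by $\int_{t_*}^{t(\xi)}\lambda(Z)=\xi$. At $t=t(\xi)$, put

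$$\omega(\xi)=\big(X(t),X(t-\tau),Z(t),\hat X(t),\hat X(t-\tau),\hat Z(t)\big).$$

Denote delayed values by the subscript $\tau$, and let $w_1=\tilde q(t)$ and $w_2=\tilde q(t-\tau)$. Then

$$\omega'=\frac1{\lambda(Z)}\Big(f(X,w_1),\,f(X_\tau,w_2),\,X-X_\tau,\,f(\hat X,w_1),\,f(\hat X_\tau,w_2),\,\hat X-\hat X_\tau\Big).\tag{21}$$

We regard (21) as a system on $\mathbb R^{6n}$ with two free inputs. It is analytic and forward complete by Assumptions 1 and 3. Also, $\chi$ is an analytic function of $\omega$.

Define $b$ by $t(b)=t_*+\tau$. For $\xi\in[0,b)$ we have $t(\xi+mD)=\sigma^m(t(\xi))<T_p$. Hence (20) gives

$$\chi(\omega(\xi+mD))=\chi(\omega(\xi)).\tag{22}$$

The pair $(\omega(\xi),\omega(\xi+mD))$ solves two copies of (21). Its four inputs are the values of $q$ at the times

$$t(\xi)-\tau<t(\xi)<t(\xi+mD)-\tau<t(\xi+mD).$$

The middle inequality holds because $m\underline T>\tau$.

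*Step 3: these four inputs satisfy (10).* Let $e_1(\xi)<\cdots<e_4(\xi)$ be the images of the four times under $\sigma^{-1}$. For $\xi\in(0,b)$ they lie in $(\tau,T_p)$, and they are continuous and strictly increasing in $\xi$. Input $j$ jumps exactly when $e_j(\xi)=s_k$ for some $k$. Call $k$ the index of that jump.

Fix $i$ and an open interval $I\subset(0,b)$. Shrink $I$ so that the four sets $e_j(I)$ are disjoint. By (7), there are arbitrarily large $N$ with $s_N,\ldots,s_{4N}\in e_i(I)$. These give $3N+1$ jumps of input $i$ in $I$.

The other three inputs have no jump in $I$ with index in $[N,4N]$. Together they have at most $3(N-1)$ jumps with index below $N$. So at one of the $3N+1$ points, each other input is continuous or has a jump of index above $4N$. By Lemma 3, (10) holds there with $\varepsilon=K^2d_{4N+1}/d_{4N}$, which tends to zero.

*Step 4: $\chi$ is a fixed periodic function of $\xi$.* By Lemma 4, the two copies have equal values of $\chi$ for all $\xi\ge0$, whatever inputs are applied to each. There is therefore one function $\rho$ such that $\chi=\rho(\xi)$ along every trajectory of (21) from $\omega(0)$, and along every trajectory from $\omega(mD)$. One trajectory from $\omega(0)$ reaches $\omega(mD)$ at $\xi=mD$, so $\rho$ has period $mD$. In particular, for every continuation $\tilde q$,

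$$\chi(t)=\rho\Big(\int_{t_*}^t\lambda(Z)\Big),\qquad t\ge t_*.\tag{23}$$

*Step 5: $\rho=0$.* Let $M$ be the supremum of $\ln\lambda(W(t;0,q'))$ over all $t\ge\tau$ and all inputs $q'$. It is finite by Assumption 3. Choose $(t',q')$ at which this quantity exceeds $M-\varepsilon$.

Continue the plant input after $T_1$ as follows. Steer $\hat X$ to $0$, and then steer $X$ to $0$, as in A.1. Wait with input $q^*$ for an arbitrary time. Finally apply $q'$ for time $t'$.

At the end, $\ln\lambda(Z)>M-\varepsilon$. Also $\ln\lambda(\hat Z)\le M$, because $\hat X$ passed through $0$ at least $\tau$ earlier. Thus $\chi<\varepsilon$.

As the waiting time varies, the final argument of $\rho$ in (23) covers a half-line. By periodicity, $\rho\le\varepsilon$ everywhere, and so $\rho\le0$. The same argument with the infimum gives $\rho\ge0$. Now (23) is (11). ∎

### A.5 Proof of Lemma 6

For every input, $e=\varphi(\cdot;p,q)-\varphi(\cdot;0,q)$ has zero integral over every window. It is therefore $\tau$-periodic with mean zero. Restrict to inputs equal to $q^*$ on $[0,\tau]$. They all give the same function $e(t)=\varphi(t;p,q^*)$.

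For fixed $t>\tau$, the points $z=\varphi(t;0,q)$ reached by these inputs fill a neighborhood of $0$. Continuing with $q^*$ and taking right derivatives gives

$$f(z+e(t),q^*)-f(z,q^*)=\dot e(t).$$

By analyticity, this holds for all $z\in\mathbb R^n$. Differentiate in $t$ and then set $z=-e(t)$, which gives $\ddot e=A\dot e$. By (15), all Fourier coefficients of $\dot e$ with nonzero index vanish. The mean of $\dot e$ is also zero. Hence $e$ is constant, and so $e=0$ and $p=0$. ∎

### A.6 Proof of Lemma 7

The atom condition makes the $n+1$ measures linearly independent on $\mathbb R^n\setminus\{0\}$. By the Stone–Weierstrass theorem, a compactly supported measure that annihilates every $\psi_\alpha$ is concentrated at $0$. So some minor of order $n+1$ of $(\partial E_{j_i}/\partial\theta_\alpha)$ is nonzero.

There are countably many choices of rows and columns. Fix one. The set of $(p,\theta)$ where the $n+1$ functions vanish and the minor does not is $\sigma$-compact. Its projection to $\theta$ is therefore measurable.

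Freeze the other coordinates of $\theta$, and discard the null set where a selected coordinate equals $\pm1$. By the implicit function theorem, the $n+1$ selected coordinates lie in countably many $C^1$ images of open subsets of $\mathbb R^n$. These images have measure zero in $\mathbb R^{n+1}$. Fubini's theorem completes the proof. ∎

## Appendix B. Well-posedness: proof of Lemma 1

We use the following result [17, Proposition 5.1]. In a forward complete system, the states reachable in bounded time from a bounded set, with inputs in a bounded set, form a bounded set.

### B.1 Existence, uniqueness and bounds

Let $h$ be the initial history. Use $\xi$ as the independent variable on $[0,\xi_0]$, where $\xi_0=\frac12\min\{D,\tau\underline\lambda\}$. With $J=\int_0^tX$, the speed $\ell=\lambda(J+\int_{t-\tau}^0h)$ is locally Lipschitz in $(t,J)$. The equations for the labels $\xi\le\eta<D$ form the closed system

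$$\frac{d(t,J,X)}{d\xi}=\frac{\big(1,\,X,\,f(X,\ell\,v(\xi,\xi))\big)}{\ell},\qquad\partial_\xi v(\eta,\xi)=\frac{G(\eta-\xi,v(\eta,\xi),v(\xi,\xi))}{\ell}.\tag{24}$$

In integral form, this is a Volterra system with locally Lipschitz right-hand side. Contraction in the space of bounded Borel functions gives a unique local solution.

The linear growth of $G$ bounds $v$, hence $q$, and hence $X$ by the quoted result. So the solution extends to $\xi_0$. Labels $\eta\ge D$ do not reach the outlet during this step and are then obtained from (4). Each step lasts at least $\xi_0/\overline\lambda$, so the solution is global. The causality statements hold because a label affects the other unknowns only when it reaches the outlet.

These bounds are uniform for bounded data on $[0,T]$. On the resulting bounded set, $f$ and $\lambda$ are Lipschitz. Gronwall's inequality, applied to (1) and (19), gives (i).

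### B.2 Continuous dependence

Extend all inputs by $U^*$ after $T$. Suppose that, at the start of a step, the starting times converge, the histories converge uniformly, and the profiles converge boundedly in $L^1$. Put

$$\Delta_j=\|h_j-h\|_\infty+\|u_{0j}-u_0\|_{L^1}.$$

Gronwall's inequality in (24) gives, with a constant $C$,

$$|(t,J,X)_j-(t,J,X)|\le C\Delta_j,\qquad|v_j-v|(\eta,\xi)\le C\big(|u_{0j}-u_0|(\eta)+\Delta_j\big).$$

The time changes $t_j$ converge uniformly and are uniformly bi-Lipschitz. Composition with them, or with their inverses, preserves bounded $L^1$ convergence, as one sees by approximating the limit with continuous functions. Hence the outflows and the entering values $(U_j/\ell_j)\circ t_j$ converge in $L^1$. By (4), the same hypotheses then hold at the next step. After finitely many steps, $X_j\to X$ and $\ell_j\to\ell$ uniformly, and $q_j\to q$ in $L^1(0,T)$.

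Suppose finally that $U_j=U=U^*$ on $[T'-\overline T,T]$. For material present at a time in $[T',T]$, the entry times and the entry values $U^*/\ell_j$ converge uniformly. Since $y_j\to y$ in $L^1$, Gronwall's inequality in (4) gives uniform convergence of the profiles. This proves (ii). ∎
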